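# A Closed Form for the Continuous Experts Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Langford and Warmuth derived the Binning algorithm from a prediction game in which experts may be divided into fractions. Their main theorem says that the adversary plays this game optimally by dividing every expert in half. We give a shorter proof based on a formula for the value of the game. The terminal payoff is a series of linear functions of the state, and the value is the same series with each term capped at one. Concavity, the main difficulty in the original proof, then holds term by term. The formula also gives short proofs of the optimality of Binning and of its loss bound for ordinary experts.

## 1 Introduction

In on-line prediction with expert advice, a master sees the binary predictions of $n$ experts before making its own. We use the absolute loss and assume that some expert makes at most $k$ mistakes. The classical master algorithms weight the experts exponentially [LW94, Vov90]. The Binomial Weighting algorithm (BW) uses binomial tails instead, but makes only binary predictions [CBFHW96].

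Abernethy, Langford and Warmuth [ALW06] extended binomial weights to predictions in $[0,1]$ by letting the adversary divide the experts. Their Theorem 1 states that the even split is always optimal in the resulting *continuous game*. The difficulty lies in showing that the payoff from repeated even splits is a concave function of the state. They cut the state space into regions according to the number of trials left and cover it by overlapping neighborhoods. They then compare two affine pieces along their border, carry concavity from one neighborhood to the next by induction, and pass from local to global concavity.

In this paper we replace that argument by a formula. Let $h(\mathbf s)$ be the state that follows $\mathbf s$ after an even split, and let $|\mathbf s|$ be the total mass of surviving experts. The value of the game at every feasible state is

$$
-\frac12+\frac12\sum_{t\ge1}\min\{1,\ |h^t(\mathbf s)|\}.
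$$

This function is concave because $h$ is linear. The only calculation needed is a telescoping sum, which shows that it has the right value at terminal states. The proof then ends with the midpoint argument and induction of [ALW06], which we give in full.

The ingredients of the formula have earlier sources. The number $2^t|h^t(\mathbf s)|$ is Berlekamp's weight from the theory of liar games, and identity (1) below is a form of his conservation law [Ber64] (see also [EPY05]). Abernethy, Warmuth and Yellin [AWY08] expressed the value of a related game through the expected length of a random walk.

Closest to our formula is the work of Filmus, Hanneke, Mehalel and Moran [FHMM23] on indivisible experts. They show that the optimal loss is half the supremum of the expected length of play under random labels, and they bound this length by a probabilistic sphere-packing argument. A capped sum of binomial tails is implicit there as an upper bound for the discrete game. Our observation is that this sum, with the correction $-\frac12$, is *exactly* the value of the continuous game. We know of no earlier statement of this identity, and of no proof of the even-split theorem other than the original. Our proofs use no outside results.

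*Summary of paper:* Section 2 fixes the notation. Section 3 defines the continuous game, proves the theorem (Section 3.3 is the entire proof), and derives the consequences for Binning. Section 4 concludes.

## 2 The Prediction Game

Fix integers $n\ge1$ and $k\ge0$. A *state* is a vector $\mathbf s=(s_0,\dots,s_k)$, where bin $i$ holds the amount $s_i$ of experts that have made $i$ mistakes. Its *mass* is $|\mathbf s|=\sum_i s_i$. An expert that errs moves up one bin, or is discarded if it was in bin $k$. We therefore write $\mathbf z^+=(0,z_0,\dots,z_{k-1})$.

A trial has three steps. The adversary announces a *split* $\mathbf 0\le\mathbf r\le\mathbf s$, meaning that $\mathbf r$ predicts 1 and $\mathbf s-\mathbf r$ predicts 0. The master chooses $\hat y\in[0,1]$. The adversary then chooses a label $y\in\{0,1\}$. The master loses $|\hat y-y|$, and the state becomes $\mathbf s^{\mathbf r,y}$, where

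$$
\mathbf s^{\mathbf r,0}=\mathbf r^++(\mathbf s-\mathbf r),\qquad
\mathbf s^{\mathbf r,1}=\mathbf r+(\mathbf s-\mathbf r)^+ .
$$

The midpoint of the two successors does not depend on the split:

$$
\frac{\mathbf s^{\mathbf r,0}+\mathbf s^{\mathbf r,1}}2=\frac{\mathbf s+\mathbf s^+}2=:h(\mathbf s). \tag{1}
$$

For the *even split* $\mathbf r=\mathbf s/2$, both successors equal $h(\mathbf s)$. The map $h$ is linear, and it never increases mass, since $|h(\mathbf s)|=|\mathbf s|-s_k/2$.

## 3 The Continuous Game

### 3.1 The Continuous Experts Setting

The definitions in this subsection and the next are those of [ALW06]. States and splits now range over

$$
\widetilde{\mathcal S}=\{\mathbf s\in[0,n]^{k+1}:|\mathbf s|\le n\}.
$$

A state is *feasible* if $|\mathbf s|\ge1$, and the adversary must keep the state feasible. Play stops when no split has two feasible successors. By (1), these *terminal* states form the set

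$$
S_0=\{\mathbf s\in\widetilde{\mathcal S}:|\mathbf s|\ge1>|h(\mathbf s)|\}.
$$

At a terminal state the master is charged

$$
\widetilde\ell_0(\mathbf s)=\sum_{i=0}^{k}(k-i)s_i+\frac{|\mathbf s|-1}2 .
$$

### 3.2 The Value of the Continuous Game

Call a split *admissible* if $\frac12\le|\mathbf r|\le|\mathbf s|-\frac12$. The value of the game is defined by

$$
\widetilde\ell(\mathbf s)=
\begin{cases}
-\infty&\text{if }|\mathbf s|<1,\\[2pt]
\widetilde\ell_0(\mathbf s)&\text{if }\mathbf s\in S_0,\\[2pt]
\displaystyle\max_{\mathbf r\text{ admissible}}\frac{\widetilde\ell(\mathbf s^{\mathbf r,0})+\widetilde\ell(\mathbf s^{\mathbf r,1})+1}2&\text{otherwise.}
\end{cases} \tag{2}
$$

The maximum may be read as a supremum; we will see that it is attained. The *mistake budget* $B(\mathbf s)=-1+\sum_i(k-i+1)s_i$ is at least $-1$. In each trial it drops by the mass that errs, which is at least $\frac12$ for an admissible split. So the recursion is well founded, and we may induct on $\lfloor 2B(\mathbf s)\rfloor$.

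### 3.3 An Optimal Adversarial Strategy

We first write the terminal charge as a series.

**Lemma 1.** *For every $\mathbf s\in\widetilde{\mathcal S}$,*

$$
\widetilde\ell_0(\mathbf s)=-\frac12+\frac12\sum_{t\ge1}|h^t(\mathbf s)| .
$$

*Proof.* Let $w(\mathbf s)=2\widetilde\ell_0(\mathbf s)+1=\sum_i\big(2(k-i)+1\big)s_i$. The map $h$ moves half of each bin $i<k$ to a bin whose coefficient is smaller by 2. It also discards half of bin $k$, whose coefficient is 1. Hence

$$
w(\mathbf s)-w(h(\mathbf s))=\sum_{i<k}s_i+\frac{s_k}2=|h(\mathbf s)| .
$$

Add this identity over $\mathbf s,h(\mathbf s),h^2(\mathbf s),\dots$. The matrix of $h$ is triangular with diagonal entries $\frac12$, so $h^t(\mathbf s)\to\mathbf 0$ and the left side telescopes to $w(\mathbf s)$. □

Now cap each term at one:

$$
F(\mathbf s):=-\frac12+\frac12\sum_{t\ge1}\min\{1,\ |h^t(\mathbf s)|\}. \tag{3}
$$

The series converges by Lemma 1. Each term is the minimum of a constant and a linear function, so $F$ is concave on $\widetilde{\mathcal S}$.

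**Theorem 1.** *We have $\widetilde\ell(\mathbf s)=F(\mathbf s)$ at every feasible state. Moreover, for all $\mathbf s\in\widetilde{\mathcal S}$,*

$$
\widetilde\ell(\mathbf s)=
\begin{cases}
-\infty&\text{if }|\mathbf s|<1,\\
\widetilde\ell_0(\mathbf s)&\text{if }\mathbf s\in S_0,\\
\frac12+\widetilde\ell(h(\mathbf s))&\text{otherwise,}
\end{cases} \tag{4}
$$

*and in the last case the even split attains the maximum in (2).*

*Proof.* The first two lines of (4) hold by definition. Let $\mathbf s$ be feasible, and induct on $\lfloor2B(\mathbf s)\rfloor$.

If $\mathbf s\in S_0$, then $|h^t(\mathbf s)|<1$ for all $t\ge1$. No term of (3) is capped, so $F(\mathbf s)=\widetilde\ell_0(\mathbf s)$ by Lemma 1.

Otherwise $|h(\mathbf s)|\ge1$, and removing the first term of (3) gives $F(\mathbf s)=\frac12+F(h(\mathbf s))$. Let $\mathbf r$ be admissible. At each successor, $\widetilde\ell$ is either $-\infty$ or, by induction, equal to $F$. By concavity and (1),

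$$
\frac{\widetilde\ell(\mathbf s^{\mathbf r,0})+\widetilde\ell(\mathbf s^{\mathbf r,1})+1}2
\ \le\ \frac{F(\mathbf s^{\mathbf r,0})+F(\mathbf s^{\mathbf r,1})+1}2
\ \le\ F(h(\mathbf s))+\frac12\ =\ F(\mathbf s).
$$

The even split is admissible because $|\mathbf s|\ge1$. Both of its successors are the feasible state $h(\mathbf s)$, so it makes both inequalities tight. Thus $\widetilde\ell(\mathbf s)=\frac12+\widetilde\ell(h(\mathbf s))=F(\mathbf s)$. □

This proves Theorem 1 and Corollary 1 of [ALW06] for all $n$, all $k$ and all states. The rest of the paper draws consequences.

### 3.4 The Binning Algorithm

For a feasible state $\mathbf s$, let $q^{\mathbf s}=\max\{q:|h^q(\mathbf s)|\ge1\}$. Iterating (4) gives

$$
\widetilde\ell(\mathbf s)=\frac{q^{\mathbf s}}2+\widetilde\ell_0\big(h^{q^{\mathbf s}}(\mathbf s)\big)\ \ge\ \frac{q^{\mathbf s}}2\ \ge\ 0. \tag{5}
$$

Given a split with at least one feasible successor, the Binning algorithm of [ALW06] predicts

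$$
\hat y=\operatorname{clip}\left(\frac{\widetilde\ell(\mathbf s^{\mathbf r,1})-\widetilde\ell(\mathbf s^{\mathbf r,0})+1}2\right),
$$

where clip maps $[-\infty,\infty]$ to the nearest point of $[0,1]$. In particular, if only one label leads to a feasible state, Binning predicts that label.

The recursion (2) ignores clipping, so it remains to check that Binning achieves the value $\widetilde\ell$. This is a standard potential argument (compare [BP19, FHMM23]). It needs $\widetilde\ell$ to be monotone, which can also be read off from (3).

**Corollary 1.** *Starting from a feasible state $\mathbf s$, Binning has total loss at most $\widetilde\ell(\mathbf s)$ on any sequence of trials that keeps the state feasible. The splits need not be admissible. In the continuous game the bound holds with the terminal charge included, and no master can guarantee less.*

*Proof.* We claim that whenever $\mathbf s^{\mathbf r,y}$ is feasible,

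$$
|\hat y-y|+\widetilde\ell(\mathbf s^{\mathbf r,y})\le\widetilde\ell(\mathbf s). \tag{6}
$$

Suppose first that $\hat y=y$. Write $\mathbf s^{\mathbf r,y}=\mathbf s-\mathbf z+\mathbf z^+$, where $\mathbf z$ is the part that errs. The shift commutes with $h$ and does not increase mass, so $|h^t(\mathbf z^+)|\le|h^t(\mathbf z)|$. Hence no term of (3) increases, and (6) holds.

Suppose next that $\hat y\ne y$. Then both successors are feasible, so $\mathbf s\notin S_0$. The loss is $\operatorname{clip}(x)$, where $x=\frac12\big(\widetilde\ell(\mathbf s^{\mathbf r,1-y})-\widetilde\ell(\mathbf s^{\mathbf r,y})+1\big)$. Since the loss is positive, it is at most $x$. By Theorem 1, concavity and (1),

$$
|\hat y-y|+\widetilde\ell(\mathbf s^{\mathbf r,y})
\le\frac{F(\mathbf s^{\mathbf r,0})+F(\mathbf s^{\mathbf r,1})+1}2
\le F(h(\mathbf s))+\frac12=\widetilde\ell(\mathbf s).
$$

Summing (6) over the trials gives both upper bounds, because $\widetilde\ell$ is nonnegative at feasible states and equals the terminal charge on $S_0$.

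For the lower bound, the adversary splits evenly and picks a label at distance at least $\frac12$ from the prediction. Play lasts $q^{\mathbf s}$ trials and ends at $h^{q^{\mathbf s}}(\mathbf s)$. By (5), every master pays at least $\widetilde\ell(\mathbf s)$. □

Integer splits are a special case, so Binning loses at most $\widetilde\ell(n,0,\dots,0)$ with $n$ ordinary experts. This route does not need the analysis of the discrete game in Lemma 1 and the appendix of [ALW06].

### 3.5 Binning and Binomial Weighting

Write $\binom t{\le k}=\sum_{j=0}^k\binom tj$, and let $\mathbf s=(n,0,\dots,0)$. Expanding $h^t$ by the binomial theorem gives

$$
m_t:=|h^t(\mathbf s)|=n\,2^{-t}\binom t{\le k}.
$$

Thus $q^{\mathbf s}$ equals $q^*=\max\{q:2^q\le n\binom q{\le k}\}$, the mistake bound of BW [CBFHW96]. It is stated in [ALW06] that $\widetilde\ell(\mathbf s)\le q^*/2+c$ for large $n$, with $c$ independent of $k$, and the calculation is deferred to a full version. The usual geometric estimate for binomial tails now supplies it.

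**Corollary 2.** *For $n\ge2$,*

$$
\frac{q^*}2\ \le\ \widetilde\ell(n,0,\dots,0)\ <\ \frac{q^*}2+\frac12+\frac{k}{q^*+2-2k}.
$$

*For fixed $k$, the last term tends to zero as $n\to\infty$.*

*Proof.* The lower bound is (5). Since $m_{2k+1}=n/2\ge1$, we have $q^*\ge2k+1$. For $j\le k\le t$ we have $\binom{t+1}j\le\frac{t+1}{t+1-k}\binom tj$. Hence for all $t>q^*$,

$$
m_{t+1}\le\rho\,m_t,\qquad\text{where }\rho=\frac{q^*+2}{2(q^*+2-k)}<1 .
$$

Because $m_{q^*+1}<1$, Theorem 1 gives

$$
\widetilde\ell(\mathbf s)=\frac{q^*-1}2+\frac12\sum_{t>q^*}m_t
<\frac{q^*-1}2+\frac1{2(1-\rho)}
=\frac{q^*}2+\frac12+\frac k{q^*+2-2k}.
$$

The final assertion follows from $q^*\ge\lfloor\log_2n\rfloor$. □

## 4 Conclusion

The terminal charge was introduced in [ALW06] as a linear interpolation of values of the discrete game. Lemma 1 shows that it also measures the total mass that would survive, trial after trial, if even splits continued forever. The loss during play and the charge at the end are therefore parts of a single series: its capped terms and its uncapped terms. Concavity and monotonicity can both be checked on one term.

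The formula also identifies all optimal splits. Equality in the proof of Theorem 1 must hold term by term. So an admissible split at a feasible nonterminal state is optimal exactly when both successors are feasible and there is no $t\ge1$ for which 1 lies strictly between $|h^t(\mathbf s^{\mathbf r,0})|$ and $|h^t(\mathbf s^{\mathbf r,1})|$. A natural next question is when an adversary with indivisible experts can meet this condition throughout the game.
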